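\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}_{\alpha}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}

\begin{document}
\title{On optimal transport paths with a negative exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49Q20, 49Q22; Secondary 05C83, 90B06}
\keywords{optimal transport path, ramified optimal transportation, negative exponent, cycles, geodesic space}

\begin{abstract}
In this article, we study ramified transportation with an exponent $\alpha<0$, which Xia and Vershynina introduced in order to define transport dimensions less than one. A transport path is a finite graph with no directed cycle, whose vertices may share a location. We show that an optimal path exists between any two finite atomic probability measures on $\R^m$. These measures therefore form a geodesic space, and we give an example showing that its completion is not geodesic. Moreover, optimal paths can be far from trees. For $m\geq2$ and $1-\log_23<\alpha<0$, they may need a number of cycles proportional to the number of atoms. For $m\geq3$, any given finite graph can be forced as a minor once $\alpha<0$ is close enough to $0$. For $\alpha\leq-2$, in contrast, every optimal path whose edges have positive length is a forest.
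\end{abstract}

\maketitle

\section{Introduction}

Ramified optimal transportation looks for the cheapest network carrying one measure to another, when moving a mass $w$ over a distance $\ell$ costs $w^\alpha\ell$. For $0\leq\alpha<1$, the theory between finite atomic measures rests on one fact: a cycle can be removed without raising the cost \cite[Proposition 2.1]{xia1}. Only finitely many topologies then compete, so an optimal path exists, and the minimal cost $d_\alpha$ makes the atomic probability measures a geodesic space. It is natural to ask how much of this is true for other exponents.

In \cite{XV}, Xia and Vershynina allowed $\alpha$ to be negative, so that the number $\frac1{1-\alpha}$ could describe dimensions less than $1$. They proved that $d_\alpha$ is still a metric on the space $\mathcal A(\R^m)$ of atomic probability measures, and defined the transport dimension inside its completion $\mathcal P_\alpha(\R^m)$. They posed the minimization problem for all $\alpha<1$ \cite[Problem 1]{XV}, but postponed the study of minimizers for $\alpha<0$. Xia \cite{xia2} then found conditions on angles, degrees and weights that such a minimizer must satisfy. The existence theorems in \cite{xia2} and in the recent survey \cite{xia3} assume $\alpha\geq0$, and we know of none for $\alpha<0$. The difficulty is that $w^\alpha$ is now convex and blows up at $0$, so pushing flow around a cycle no longer removes it at no cost.

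Here we examine how far the metric theorem of \cite{XV} can be improved. We prove in Theorem \ref{existence} that the minimization problem always has a solution, and in Corollary \ref{geodesic} and Theorem \ref{nongeodesic} that, for every $\alpha<0$ and $m\geq1$,
\begin{equation*}
(\mathcal A(\R^m),d_\alpha)\text{ is geodesic, but }(\mathcal P_\alpha(\R^m),d_\alpha)\text{ is not.}
\end{equation*}
The failure occurs already between two measures of transport dimension $0$.

Moreover, we show that existence cannot be reduced to a search among trees. If $m\geq2$ and
\begin{equation*}
\frac{\ln2}{\ln3}<\frac1{1-\alpha}<1,
\end{equation*}
there are measures with $N$ atoms, $N$ arbitrarily large, for which every optimal path from a Dirac mass contains $c(\alpha)N$ disjoint cycles (Theorem \ref{cycles}). If $m\geq3$, any given finite graph is a minor of every optimal path for suitable data, provided that $\alpha<0$ is close enough to $0$ (Theorem \ref{minors}). Some restriction on $\alpha$ is necessary: for $\alpha\leq-2$, optimal paths whose edges have positive length are forests (Theorem \ref{forest}). We do not decide whether cycles are needed when $-2<\alpha\leq1-\log_23$.

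We refer to \cite{book} for the theory with $\alpha\geq0$. Minimizers that are not trees were known for certain nondecreasing, nonconcave costs \cite{BW}. Our examples are closer in spirit to the fact that a two-connected network can be shorter than a travelling salesman tour \cite{MMP}. The existence proof borrows three ideas: the description of branched transport by curves of measures \cite{BBS}, the landscape function \cite{San}, which serves here as a clock, and the monotonicity formula for stationary networks \cite{AA}. The proof of Theorem \ref{forest} uses excursions of geometrically increasing size, as in the minimum latency problem \cite{latency}.

\textbf{Organization of the paper.} Section 2 fixes the definitions. In Section 3 we turn a minimizing sequence into a system of moving particles, and prove that the limit has only finitely many collisions. Section 4 contains the examples with cycles and the theorem on forests. Section 5 treats the completion.

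\section{Transport paths for $\alpha<0$}

\subsection{Transport paths between atomic measures}

Throughout, $\alpha<0$ and
\begin{equation*}
q:=1-\alpha>1.
\end{equation*}
An atomic measure is a nonnegative measure with finite support, and $\|\ba\|$ is the mass of $\ba$. We write $W_1$ for the Monge--Kantorovich distance.

\begin{definition}
Let $\ba,\bb$ be atomic measures on $\R^m$ of equal mass. A \textbf{transport path} from $\ba$ to $\bb$ is a finite directed multigraph $G$ with no directed cycle, together with locations $x(v)\in\R^m$, weights $w(e)>0$ and numbers $a(v),b(v)\geq0$, such that $\ba=\sum_va(v)\delta_{x(v)}$, $\bb=\sum_vb(v)\delta_{x(v)}$ and
\begin{equation}\label{balance}
\sum_{e^-=v}w(e)-\sum_{e^+=v}w(e)=a(v)-b(v)
\end{equation}
at each vertex $v$. Here the edge $e$ runs from $e^-$ to $e^+$. It is drawn as a segment, of length $\ell(e)=|x(e^+)-x(e^-)|$. We set
\begin{equation*}
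\M(G)=\sum_ew(e)^\alpha\ell(e),\qquad d_\alpha(\ba,\bb)=\inf_G\M(G),
\end{equation*}
and call $G$ \textbf{optimal} if it attains the infimum.
\end{definition}

\begin{remark}
Distinct vertices may have the same location. This is \cite[Convention 2.2.3]{XV}: mass that returns to a point arrives at a new copy of it. The words cycle, forest and minor always refer to the underlying abstract undirected graph. Thus the round trip of \cite[Example 2.2.1]{XV}, which goes out with mass $1$ and comes back with mass $0.8$, is a tree with two edges.
\end{remark}

It makes no difference whether one allows edges of length zero, or lets several vertices share an atom.

\begin{lemma}\label{normal}
Any transport path can be replaced, at no greater cost, by one in which each atom of $\ba$ and each atom of $\bb$ is carried by a single vertex, and all edges have positive length.
\end{lemma}

\begin{proof}
Move each atom to a new vertex, joined by edges of length zero to the vertices that carried it. Now let $\ell(e)=0$. If there is another directed path from $e^-$ to $e^+$, add $w(e)$ to its weights and delete $e$; this does not raise the cost since $\alpha<0$. Otherwise contract $e$, which creates no directed cycle. Repeat until no such edge remains.
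\end{proof}

\subsection{Basic properties}

We will use four elementary facts.

\textbf{(P1)} Since $G$ has no directed cycle, its flow is a sum of constant flows along directed paths, possibly trivial, whose initial and final points are distributed as $a(\cdot)$ and $b(\cdot)$. We fix such a decomposition and call these paths \emph{routes}. In particular $w(e)\leq\|\ba\|$, and $d_\alpha(M\delta_x,M\delta_y)=M^\alpha|x-y|$. For probability measures, $\M(G)$ is at least the total length of $G$, and $d_\alpha\geq W_1$.

\textbf{(P2)} Paths can be reversed, added by disjoint union, and concatenated through edges of length zero. So $d_\alpha$ is symmetric, satisfies the triangle inequality, and
\begin{equation*}
d_\alpha(\ba+\ba',\bb+\bb')\leq d_\alpha(\ba,\bb)+d_\alpha(\ba',\bb').
\end{equation*}

\textbf{(P3)} List the edges of $G$ so that they appear in order along every directed path. An initial part $H$ of the list contains an initial part of each route. Hence $H$ is a transport path from $\ba$ to some $\bc$, and the other edges form one from $\bc$ to $\bb$. If $G$ is optimal, so is $H$.

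\textbf{(P4)} If $x\in\R$ is not the first coordinate of a vertex, let $\Theta_G(x)$ be the sum of $w(e)^\alpha$ over the edges that cross the hyperplane $\{x\}\times\R^{m-1}$. Then $\M(G)\geq\int\Theta_G$. The \emph{flux} at $x$, that is, the weight crossing to the right minus the weight crossing to the left, equals $(\bb-\ba)((x,\infty)\times\R^{m-1})$.

\section{Existence of optimal transport paths}

In this section we fix $\ba=\sum_ia_i\delta_{x_i}$ and $\bb=\sum_jb_j\delta_{y_j}$ in $\mathcal A(\R^m)$, and set
\begin{equation*}
w_0:=\Big(\sum_ia_i^\alpha+\sum_jb_j^\alpha\Big)^{1/\alpha}>0.
\end{equation*}

\subsection{Paths with a bounded number of edges}

Consider the paths from $\ba$ to $\bb$ with at most $k$ edges in which each atom of $\ba$ and each atom of $\bb$ is carried by its own vertex of degree one. We call these vertices \emph{terminals}. Every path takes this form, for large $k$, after adding edges of length zero.

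For large $k$ this class contains a minimizer $G_k$. Indeed, after discarding isolated vertices there are finitely many graphs. We may project the vertices onto the convex hull of the atoms and pass to a limit of locations and weights. Deleting the edges of limit weight zero gives a minimizer. Clearly $\M(G_k)\to d_\alpha(\ba,\bb)$.

\begin{lemma}\label{clock}
Every edge of $G_k$ of positive length has weight at least $w_0$. Moreover, there is a function $t$ on the vertices of $G_k$ such that $|t|\leq\M(G_k)/w_0$ and
\begin{equation}\label{time}
t(e^+)-t(e^-)=w(e)^{-q}\ell(e)\quad\text{for every edge }e.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell(e)>0$. Take a hyperplane orthogonal to $e$ that crosses $e$ and contains no vertex. Translate all vertices on one side towards it by a small $\epsilon$. No edge becomes longer, and the cost drops by at least $\epsilon w(e)^\alpha$. Moving the terminals back costs at most $\epsilon w_0^\alpha$. Hence $w(e)^\alpha\leq w_0^\alpha$, that is, $w(e)\geq w_0$.

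We may also add a small circulation of either sign around any cycle. By minimality, the signed sum of $w(e)^{\alpha-1}\ell(e)$ around the cycle is zero. This gives $t$. Normalize it to vanish somewhere on each component. Then $|t|\leq\sum_ew(e)^{\alpha-1}\ell(e)\leq\M(G_k)/w_0$.
\end{proof}

We read $t$ as a time. By (\ref{time}), a mass $w$ travels at speed $w^q$ and never waits on its way. Its cost per unit time is $w^\alpha w^q=w$.

\subsection{Motions}

The next definition keeps the part of this picture that is stable under limits.

\begin{definition}
A \textbf{motion} of mass $M\leq1$ on an interval $I$ is a family $(\mu_t)_{t\in I}$ of atomic measures of mass $M$, whose atoms all have mass at least $w_0$, with the following property. If $U\subseteq\R^m$ is open and no atom lies on $\partial U$ during a subinterval $J$, then $M'=\mu_t(U)$ is constant on $J$ and
\begin{equation}\label{speed}
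W_1(\mu_s|_U,\mu_t|_U)\leq(M')^{1+q}|t-s|\qquad(s,t\in J).
\end{equation}
\end{definition}

For instance, finitely many masses $w\geq w_0$ that move at speed $w^q$, and merge and split with conservation of mass, form a motion. The restriction $\mu_t|_U$ above is a motion on $J$.

Taking $U=\R^m$ shows that a motion is $1$-Lipschitz for $W_1$. The Hausdorff distance between the supports of two measures of equal mass with atoms at least $w_0$ is at most $W_1/w_0$. So supports move continuously, and they converge uniformly when motions converge uniformly. If the limit has no atom on $\partial U$ during a compact interval $J$, the same is then true of all but finitely many approximants, and (\ref{speed}) passes to the limit. Thus a locally uniform limit of motions of mass $M$ is a motion. Similarly, a motion on a bounded interval extends to the closure.

Applying (\ref{speed}) to small balls around the atoms, we see that near any time at which there are at least two atoms,
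\begin{equation}\label{slow}
W_1(\mu_s,\mu_t)\leq M(M-w_0)^q|t-s|.
\end{equation}

\begin{lemma}\label{length}
Every motion of mass $M$ satisfies $d_\alpha(\mu_s,\mu_t)\leq M|t-s|$.
\end{lemma}

\begin{proof}
Let $\mu_{t_0}=\sum_im_i\delta_{z_i}$. For $t$ near $t_0$, the part of $\mu_t$ near $z_i$ has the form $\sum_jm_{ij}\delta_{z_{ij}}$, where
\begin{equation*}
\sum_jm_{ij}=m_i,\qquad\sum_jm_{ij}|z_{ij}-z_i|\leq m_i^{1+q}|t-t_0|.
\end{equation*}
Joining each $z_i$ to the points $z_{ij}$ gives $d_\alpha(\mu_{t_0},\mu_t)\leq w_0^{-q}|t-t_0|$. If $\mu_t$ has as many atoms as $\mu_{t_0}$, it gives $d_\alpha(\mu_{t_0},\mu_t)\leq M|t-t_0|$.

By the first bound, $g(t)=d_\alpha(\mu_s,\mu_t)$ is Lipschitz. All but countably many $t_0$ are limits of other times with the same number of atoms. So the second bound gives $|g'|\leq M$ almost everywhere.
\end{proof}

\begin{definition}
A motion of mass $M$ is \textbf{optimal} if $d_\alpha(\mu_s,\mu_t)=M|t-s|$ for all $s,t$. Its \textbf{trace} is the set $\{(x,t):x\in\operatorname{spt}\mu_t\}$. The motion is \textbf{polygonal} if, over each compact interval, its trace is a finite union of segments, each travelled by a constant mass $w$ at speed $w^q$.
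\end{definition}

The trace of a polygonal motion over $[s,t]$ is a transport path of cost $M(t-s)$. By Lemma \ref{length}, a motion on a compact interval is optimal as soon as equality holds between the endpoints. By the same lemma and (P2), if an optimal motion is a sum of motions, each summand is optimal. In particular, the restrictions $\mu_t|_U$ of an optimal motion are optimal. By (P1), an optimal motion with only one atom is a straight line travelled at speed $M^q$.

\subsection{Optimal motions issuing from a Dirac mass}

The next lemma is the usual angle condition; compare \cite[Section 2]{xia2}.

\begin{lemma}\label{angle}
Suppose that $\mu_t=\sum_im_i\delta_{tv_i}$, $0\leq t\leq T$, is an optimal motion, with distinct $v_i$. Then $|v_i|=m_i^q$, and any two of the $v_i$ make an angle greater than $2\pi/3$. In particular, there are at most two of them.
\end{lemma}

\begin{proof}
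For $t>0$ each atom is an optimal motion, so $|v_i|=m_i^q$, and the star from $0$ to $\mu_T$ is an optimal path. Let $u_i=v_i/|v_i|$. Carrying $m_i+m_j$ together for a short distance cannot lower the cost, so
\begin{equation*}
|m_i^\alpha u_i+m_j^\alpha u_j|\leq(m_i+m_j)^\alpha<\min\{m_i^\alpha,m_j^\alpha\}.
\end{equation*}
Squaring gives $u_i\cdot u_j<-1/2$. The sum of three such unit vectors would have negative squared norm.
\end{proof}

The following proposition is the main step. It rules out an accumulation of collisions.

\begin{proposition}\label{finite}
Let $(\mu_t)_{0\leq t\leq T}$ be an optimal motion with $\mu_0=M\delta_0$. Then, for all small $t$, it has the form described in Lemma \ref{angle}.
\end{proposition}

\begin{proof}
We use induction on $\lfloor M/w_0\rfloor$, so we assume the statement for masses at most $M-w_0$.

If $\mu_t$ is a single atom for some $t>0$, optimality gives $W_1(\mu_0,\mu_t)=M^{1+q}t$. By (\ref{speed}) and (\ref{slow}), there is then only one atom throughout $[0,t]$, and we are done. From now on we assume that
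\begin{equation}\label{two}
\mu_t\text{ has at least two atoms for every }t>0.
\end{equation}

\emph{Step 1: positive times.} Every atom at a positive time has mass at most $M-w_0$. Apply the inductive hypothesis, forwards and backwards in time, to the restriction to a small ball around it. We find that $\mu$ is polygonal on $(0,T]$. At each vertex of the trace, at most two segments arrive and at most two leave. If two arrive, or two leave, their directions make an angle greater than $2\pi/3$. A vertex with one arriving and one leaving segment lies on a straight line, and we ignore it. All speeds are at most $(M-w_0)^q\leq1$.

If the trace over $(0,t]$ is disconnected for some $t>0$, each component defines an optimal motion from a Dirac mass of size at most $M-w_0$. The conclusion then follows by induction. It remains to find such a $t$.

\emph{Step 2: a monotonicity inequality.} Write $\mu_t=\sum_im_i(t)\delta_{z_i(t)}$, and let $\theta_i$ be the angle between $z_i$ and its velocity. For $r>0$, let $P(z)=(1-r/|z|)_+z$. If $|z|>r$ and the unit vector $u$ makes an angle $\theta$ with $z$, then
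\begin{equation*}
|DP(z)u|=\big(\cos^2\theta+(1-r/|z|)^2\sin^2\theta\big)^{1/2}\leq1-\frac{r\sin^2\theta}{2|z|}.
\end{equation*}
For small $s>0$, apply $P$ to the trace over $[s,T]$ and straighten the edges. This gives a path from $M\delta_0$ to $P_\#\mu_T$. Moving the final atoms back costs at most $Cr$, where $C=\sum_im_i(T)^\alpha$. The resulting cost is at least $MT$. Therefore
\begin{equation}\label{monotone}
\frac1r\int_0^T\sum_{|z_i|\leq r}m_i\,dt+\int_0^T\sum_{|z_i|>r}\frac{m_i\sin^2\theta_i}{2|z_i|}\,dt\leq C.
\end{equation}
Let $r\to0$. From the second term we get
\begin{equation}\label{radial}
\int_0^T\sum_i\frac{m_i\sin^2\theta_i}{|z_i|}\,dt<\infty.
\end{equation}
Each time in $(0,T)$ at which the origin is occupied contributes at least $w_0$ to the first term of (\ref{monotone}) for small $r$. So there are only finitely many such times.

\emph{Step 3: blow-up.} Let $\mu^n_t$ be the image of $\mu_{t/n}$ under $z\mapsto nz$. These are optimal motions. By the Arzel\`a--Ascoli theorem, a subsequence converges on $[0,1]$ to a motion $\nu$.

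We claim that $\nu$ is optimal. Let $G$ be any path from $M\delta_0$ to $\nu_1$. For each atom $y$ of $\nu_1$, multiply the routes ending at $y$ by a factor tending to $1$, so that they deliver the mass that $\mu^n_1$ has near $y$. Distribute this mass by short edges of weight at least $w_0$. The source is still $M\delta_0$, so
\begin{equation*}
M=d_\alpha(M\delta_0,\mu^n_1)\leq\M(G)+o(1).
\end{equation*}
This proves the claim.

By (\ref{slow}) and (\ref{two}), $W_1(\nu_0,\nu_t)\leq M(M-w_0)^qt$. Since $\nu$ is optimal, it too satisfies (\ref{two}). Thus Steps 1 and 2 apply to $\nu$.

Moreover, the atoms of $\nu$ move radially. To see this, take a short piece of a segment of $\nu$, inside a ball $U$ whose closure contains neither the origin nor another atom during that time. The integral in (\ref{radial}) is scale invariant, so its value for $\mu^n$ on $[0,1]$ tends to $0$. The derivative of $z_i/|z_i|$ has norm at most $\sin\theta_i/|z_i|$. By the Cauchy--Schwarz inequality, the variation in $t$ of $\int_U z/|z|\,d\mu^n_t$ tends to $0$. Hence $z/|z|$ is constant along the piece.

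\emph{Step 4: the blow-up starts with two rays.} By Step 2, $\nu$ has no atom at the origin during some interval $(0,t_1]$. During this time each atom stays on its own ray. Fix an occupied ray and follow the innermost atom on it. By Step 1, two segments that arrive at a vertex on this ray have opposite directions, and so do two that leave.

Suppose that the innermost atom moves inwards and reaches a vertex. No second segment arrives there, since it would come from a point closer to the origin. Hence two segments leave, and one of them moves inwards. So once the innermost atom moves inwards, it does so until time $t_1$. This cannot happen at arbitrarily small times, because its distance to the origin is positive and tends to $0$ as $t\to0$.

Thus the innermost atom moves outwards during some interval $(0,t_2)$. At each vertex that it meets there, only one segment leaves. So two arrive, and its mass increases by at least $w_0$. This happens only finitely often. Consequently, for small $t_3>0$, it meets no other atom during $(0,t_3]$, and the trace of $\nu$ over $(0,t_3]$ is disconnected. By Step 1 and Lemma \ref{angle}, $\nu_t=n_1\delta_{tv_1}+n_2\delta_{tv_2}$ for small $t$, with $|v_i|=n_i^q$.

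\emph{Step 5: return to $\mu$.} Choose a short compact interval $J$ of such times, and disjoint open balls $U_1,U_2$ containing the two atoms of $\nu$ during $J$. For large $n$, $\mu^n|_{U_i}$ is a motion on $J$. Its mass tends to $n_i$, and the $W_1$ distance between its endpoints tends to $n_i^{1+q}|J|$. By (\ref{speed}) and (\ref{slow}), the proportion of $J$ during which it has more than one atom tends to $0$. Therefore there is a time $t>0$ at which $\mu_t=m_1\delta_{p_1}+m_2\delta_{p_2}$ has exactly two atoms.

Suppose that the trace of $\mu$ over $(0,t]$ is connected. Then it has a point $(z,s)$ from which both $(p_1,t)$ and $(p_2,t)$ can be reached forwards in time. Choose one with $s$ maximal. After time $s$, all the mass on a trajectory from $z$ to $p_i$ ends at $p_i$. So this mass is at most $m_i$, and $|p_i-z|\leq m_i^q(t-s)$. Also $|z|\leq(M-w_0)^qs$. The Y-shaped path that branches at $z$ costs
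\begin{equation*}
M^\alpha|z|+\sum_{i=1}^2m_i^\alpha|p_i-z|<Ms+M(t-s)=Mt.
\end{equation*}
This contradicts optimality. Hence the trace is disconnected, and Step 1 completes the proof.
\end{proof}

\begin{corollary}\label{polygonal}
Every optimal motion on a compact interval is polygonal.
\end{corollary}

\begin{proof}
Apply Proposition \ref{finite} near each point of the trace, in both time directions, and use compactness.
\end{proof}

\subsection{The existence theorem}

\begin{theorem}\label{existence}
For every $\alpha<0$ and all $\ba,\bb\in\mathcal A(\R^m)$, there is an optimal transport path from $\ba$ to $\bb$. It can be chosen in the form given by Lemma \ref{normal}.
\end{theorem}

\begin{proof}
In $G_k$, let the mass $w(e)$ travel along $e$ during $[t(e^-),t(e^+))$, with $t$ as in Lemma \ref{clock}. Let $\mu^k_t$ be the mass in transit at time $t$. Then
\begin{equation*}
\int_\R\|\mu^k_t\|\,dt=\M(G_k).
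\end{equation*}
Let $\rho^k_t$ be the sum of $\mu^k_t$, the atoms of $\ba$ that have not yet left their terminals, and the atoms of $\bb$ that have already reached theirs. By (\ref{balance}), $\rho^k$ is a curve of probability measures from $\ba$ to $\bb$, and it is $1$-Lipschitz for $W_1$.

Pass to a subsequence along which $\rho^k$ converges uniformly to a curve $\rho$, and the time of each terminal converges. Let $\tau_0<\dots<\tau_L$ be the distinct limit times. Then $\rho_{\tau_0}=\ba$ and $\rho_{\tau_L}=\bb$. On a compact subinterval of $(\tau_{l-1},\tau_l)$ and for large $k$, we have $\rho^k_t=\mu^k_t+\bc_l$, where $\bc_l$ is a fixed atomic measure and $\mu^k$ is a motion of a fixed mass $M_l$. Hence $\rho_t=\mu^{(l)}_t+\bc_l$ on $[\tau_{l-1},\tau_l]$, for a motion $\mu^{(l)}$ of mass $M_l$. By (P2) and Lemma \ref{length},
\begin{align*}
d_\alpha(\ba,\bb)&\leq\sum_ld_\alpha\big(\mu^{(l)}_{\tau_{l-1}},\mu^{(l)}_{\tau_l}\big)\leq\sum_lM_l(\tau_l-\tau_{l-1})\\
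&=\lim_k\M(G_k)=d_\alpha(\ba,\bb).
\end{align*}
So each $\mu^{(l)}$ is optimal. By Corollary \ref{polygonal}, its trace is a transport path of cost $M_l(\tau_l-\tau_{l-1})$. Adding the resting measures $\bc_l$ and concatenating gives an optimal path.
\end{proof}

\begin{corollary}\label{geodesic}
For every $\alpha<0$, the space $(\mathcal A(\R^m),d_\alpha)$ is geodesic.
\end{corollary}

\begin{proof}
List the edges of an optimal path as in (P3), and move the mass along them one at a time. Parametrized by the cost spent, this is a $1$-Lipschitz curve from $\ba$ to $\bb$ on $[0,d_\alpha(\ba,\bb)]$.
\end{proof}

\section{Cycles in optimal transport paths}

In the examples below, the source is a Dirac mass, and the target has one heavy atom and many light ones. The light atoms force the path to follow a prescribed set, and they are too expensive to serve without the help of the heavy flow.

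\subsection{A covering estimate}

We need a quantitative form of Go\l\k{a}b's semicontinuity argument.

\begin{lemma}\label{cover}
Let $m\geq2$, let $K\subset\R^m$ be a connected finite union of segments, and let $Z=[0,h]\times B$, where $B\subset\R^{m-1}$ is the open ball of radius $\rho$ about $0$. Suppose that each point of the axis $[0,h]\times\{0\}$ is within $\delta\leq\rho/2$ of $K$. Then the set $E$ of those $x\in[0,h]$ for which $\{x\}\times B$ misses $K$ satisfies
\begin{equation*}
|E|\leq12\,\delta\,\big(1+\mathcal H^1(K\cap Z)/\rho\big).
\end{equation*}
\end{lemma}

\begin{proof}
Take a maximal set $x_1<\dots<x_n$ in $E$ with gaps at least $3\delta$. Then $|E|\leq6\delta n$. Suppose that $n\geq3$. Each cylinder $(x_i,x_{i+1})\times B$ contains a point of $K$ within $\delta$ of the axis. Since $K$ is connected, it must leave this cylinder, and it cannot do so through the ends. So the cylinder contains a length at least $\rho/2$ of $K$. In all cases, $n\leq2+2\mathcal H^1(K\cap Z)/\rho$.
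\end{proof}

\subsection{Optimal paths with many cycles}

\begin{theorem}\label{cycles}
Let $m\geq2$ and $1-\log_23<\alpha<0$. There is a constant $C=C(\alpha)$ with the following property. For each integer $k\geq1$ there is $\bb\in\mathcal A(\R^m)$, with at most $Ck$ atoms, such that every optimal path from $\delta_0$ to $\bb$ contains at least $k/2$ vertex-disjoint cycles.
\end{theorem}

\begin{proof}
The hypothesis says that $\gamma:=3-2^q$ lies in $(0,1)$. Put $L=14/\gamma$. Choose $\eta\in(0,1)$ so small that $\eta^\alpha\geq2$ and
\begin{equation}\label{eta}
(1-\eta)^\alpha\big(2L+2^q(L+2)\big)\leq(2+2^q)L+6.
\end{equation}
Choose $\delta>0$ such that $L/\delta$ is an integer and $24\delta(5L+8)\leq1$.

Divide $[0,3kL]$ into $k$ periods of length $3L$, and let $B_j$ be the middle third of the $j$th period. In the plane $\R^2\subseteq\R^m$, place equal atoms of total mass $\eta$ at spacing $\delta$ along the $2k$ segments $B_j\times\{\pm1\}$. Place an atom of mass $1-\eta$ at $(3kL,0)$. This is $\bb$.

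One competitor follows the first axis. At the start of each $B_j$ it splits into halves, which follow the two sides of the rectangle $B_j\times[-1,1]$, serve the atoms there, and merge again. By (\ref{eta}), every optimal path $G$ satisfies
\begin{equation}\label{upper}
\M(G)\leq k\big((2+2^q)L+6\big).
\end{equation}

We now use (P4), ignoring the first coordinates of vertices. At each $x\in(0,3kL)$ the flux lies in $[1-\eta,1]$, and $\Theta_G(x)\geq1$. Call $x$ \emph{single} if exactly one edge crosses there. Call it \emph{double} if exactly two cross, both of weight greater than $\eta$. At a double point both edges run to the right, since otherwise the flux would be less than $1-\eta$. Their weights then add up to at most $1$, so $\Theta_G(x)\geq2^q$ by convexity. If $x$ is neither single nor double, then $\Theta_G(x)\geq3$.

Call a period \emph{good} if its three thirds contain, in order, a single point $x_1$, a double point $x_2$ and a single point $x_3$. Each of the two edges at $x_2$ then lies on a route to the heavy atom, because its weight exceeds $\eta$. No route uses both, since no edge crosses $x_2$ to the left. The two routes enter the slab over $(x_1,x_3)$ by the same edge, leave it by the same edge, and differ in between. So this slab contains a cycle. Cycles from different periods are vertex-disjoint.

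Let $S_j$ be the measure of the set of single points in $B_j$. At a single point, $G$ misses the cross-section of at least one of the two cylinders of radius $1$ around $B_j\times\{\pm1\}$. The union of the edges of $G$ is connected, and by (\ref{upper}) its length is at most $k(5L+6)$. So Lemma \ref{cover} gives
\begin{equation*}
2\sum_jS_j\leq24\delta k(5L+8)\leq k.
\end{equation*}
The integral of $\Theta_G$ over the $j$th period is at least $(2+2^q)L-2S_j$. If the period is not good, then an outer third has no single point or $B_j$ has no double point. In either case the bound improves by $\gamma L$. Comparing with (\ref{upper}), the number of periods that are not good is at most $7k/(\gamma L)=k/2$.
\end{proof}

\subsection{Optimal paths with a prescribed minor}

\begin{theorem}\label{minors}
Let $H$ be a finite simple graph. Suppose that $m\geq3$, or that $m=2$ and $H$ is planar. There is $\alpha_H<0$ such that, for each $\alpha\in(\alpha_H,0)$, there is $\bb\in\mathcal A(\R^m)$ for which every optimal path from $\delta_0$ to $\bb$ has $H$ as a minor.
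\end{theorem}

\begin{proof}
\emph{The model graph.} The graph $H$ is a minor of a $2$-connected graph of maximal degree $3$, which is planar if $H$ is. One may take a large hexagonal grid in the planar case, and otherwise a complete graph with each vertex replaced by a cycle. Subdivide one edge by two vertices $s',t'$, and attach pendant edges $ss'$ and $t't$. Call the result $\Gamma$. Embed it in $\R^m$ with straight edges, with no three vertices collinear and with $s=0$. Let $|\Gamma|$ be its length.

The vertices of a $2$-connected graph with an edge $s't'$ can be ordered from $s'$ to $t'$ so that every other vertex has an earlier and a later neighbour \cite{LEC}. Hence $\Gamma$ has an acyclic orientation in which each edge lies on a directed path from $s$ to $t$. Averaging these paths gives a unit flow that is at least some $\phi>0$ on every edge.

\emph{The constants.} Let $N$ be the open $\rho$-neighbourhood of $\Gamma$. A \emph{gate} of an edge $e$ of $\Gamma$ is an open $(m-1)$-disc of radius $\rho$, orthogonal to $e$ and centred in its middle third. Fix $\rho$ so small that:
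\begin{enumerate}
\item each edge is longer than $3\rho$, and its gates are at distance more than $\rho$ from the other edges;
\item no segment in $N$ meets gates of two different edges;
\item removing one gate of each edge cuts $N$ into cells, one for each vertex, and the gate of $e$ borders only the cells of the two ends of $e$.
\end{enumerate}
Put $\epsilon=\rho/8$. Choose disjoint cylinders $Z_e$ of a common radius less than $\epsilon$, whose axes are subsegments of the edges $e$, contain their middle thirds, and have total length at least $|\Gamma|-\epsilon$. Choose $\delta$ so small that Lemma \ref{cover} applies to these cylinders and that, for sets $K$ of length at most $|\Gamma|+\epsilon$, its bounds add up to at most $\epsilon$. Define $\alpha_H$ by $(\phi/2)^{\alpha_H}|\Gamma|=|\Gamma|+\epsilon$.

Given $\alpha\in(\alpha_H,0)$, take $0<\eta\leq1/2$ with $\eta^{-\alpha}(|\Gamma|+\epsilon)\leq\delta/2$. Let $\bb$ be $(1-\eta)\delta_t$ plus atoms of total mass $\eta$ on a finite $\delta/2$-dense subset of $\Gamma\setminus\{s,t\}$. Send $1-\eta$ by the flow above, and each light atom along a directed path of $\Gamma$. All weights are at least $\phi/2$, so every optimal path $G$ satisfies $\M(G)\leq|\Gamma|+\epsilon$.

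\emph{The shape of $G$.} Let $G'$ be the union of the routes that end at the location $t$. The other edges have weight at most $\eta$, so their total length is at most $\delta/2$. Hence each point of $\Gamma$ is within $\delta$ of $G'$.

Let $n_e(x)$ count, with multiplicity, the points of $G'$ in the cross-section of $Z_e$ at $x$. By Lemma \ref{cover}, the sets $\{n_e=0\}$ have total measure at most $\epsilon$. The length of $G'$, with multiplicity, is at most $|\Gamma|+\epsilon$. Therefore
\begin{equation*}
\text{length}\Big(G'\setminus\bigcup_eZ_e\Big)+\sum_e\int(n_e-1)_+\,dx\leq3\epsilon.
\end{equation*}
It follows that $G'$ lies in $N$. It also follows that, for each $e$, the gates not met exactly once by $G'$ have centres in a set of measure at most $4\epsilon<\rho$. So we can choose for each $e$ a gate that $G'$ meets exactly once, transversally and at an interior point of an edge.

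Cut the abstract graph $G'$ at these points, and consider its part in the cell of a vertex $v\neq s,t$. Each point of this part lies on a route from $s$ to $t$, which enters and leaves the cell at two different cut points. Thus each component contains at least two of the cut points of the cell. There are at most three, so the part is connected. By (2), it contains a vertex of $G'$. Contracting these parts shows that $\Gamma-\{s,t\}$, and hence $H$, is a minor of $G$.
\end{proof}

\subsection{Absence of cycles when $\alpha\leq-2$}

We will replace a cycle by a single vehicle that moves back and forth along it.

\begin{lemma}\label{walk}
Let $u_0,\dots,u_n$ be nonzero real numbers with $u_0=u_n=-1=\min_iu_i$ and $\max_iu_i\geq1$. Consider a path graph with vertices $v_1,\dots,v_n$ and edges $e_i=v_iv_{i+1}$, and put $s_i=u_i-u_{i-1}$. There is a walk through all the vertices with the following property. Starting empty, pick up $s_i$ at the first visit to $v_i$ if $s_i\geq0$, and deliver $-s_i$ at the last visit otherwise. Then the load $W$ is positive at every step, and for $1\leq i<n$,
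\begin{equation}\label{squares}
\sum_{\text{steps along }e_i}(u_i/W)^2\leq1.
\end{equation}
\end{lemma}

\begin{proof}
Let $r=(\sqrt5-1)/2$, so that $r^2+r=1$ and $1+r=1/r$. Call $e_i$ \emph{high} if $u_i\geq r$. There is at least one high edge, and deleting the high edges leaves at least two blocks. The walk treats the blocks from left to right. It crosses each high edge once, with load $s_1+\dots+s_i=u_i+1\geq1/r$. So (\ref{squares}) holds for high edges.

\emph{Middle blocks.} The walk crosses such a block three times: to the right, to the left and to the right. On the first pass the load is at least the entry load, and on the third it is at least the exit load. Both are at least $1/r$. For any edge $e_i$ of the block, the pickups in the block to its right total at least $r-u_i>0$. So the load on the second pass is at least $1/r+r-u_i=\sqrt5-u_i$. The sum in (\ref{squares}) is therefore at most $2r^2+1/9<1$ if $-1\leq u_i<0$, and at most $3r^4<1$ if $0<u_i<r$.

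\emph{The first block.} Regard $e_0$ as an edge to the left of $v_1$. Put $i_0=0$, and let $e_{i_1}$ be the first high edge. For $k\geq2$, move from $i_{k-1}$ towards $i_{k-2}$, and let $i_k$ be the first index with
\begin{equation*}
(-1)^{k+1}u_{i_k}\geq r^k.
\end{equation*}
This inequality also holds for $k=0,1$. The index $i_k$ exists because $i_{k-2}$ qualifies, and it differs from $i_{k-1}$ because of the signs. Let $I_k$ be the subpath strictly between $e_{i_k}$ and $e_{i_{k+1}}$. Then $I_0$ is the first block and $I_0\supseteq I_1\supseteq\cdots$. By construction, each edge $e_i$ of $I_k$ satisfies
\begin{equation}\label{range}
-r^{k+1}<(-1)^{k+1}u_i\leq r^k.
\end{equation}
So $I_K$ is a single vertex for some $K$. The even-numbered indices lie on the left, and hence
\begin{equation}\label{supply}
\sum_{v_i\in I_k}s_i\geq r^k+r^{k+1}=r^{k-1}.
\end{equation}

Start at $I_K$. For $k=K-1,\dots,0$, pass $k$ crosses $I_k$ from the end next to $e_{i_{k+1}}$ to the end next to $e_{i_k}$. A last pass, numbered $-1$, crosses $I_0$ from left to right and makes all deliveries. During pass $k$ the load is at least $r^k$. For $k\geq0$ this follows from (\ref{supply}), since $I_{k+1}$ has been visited. For $k=-1$ the load is at least the exit load.

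Let $e_i$ be an edge of $I_k$ but not of $I_{k+1}$, and put $y=(-1)^{k+1}u_i$. It is used by the passes $k,k-1,\dots,-1$. Suppose that $y>0$. The $s_j$ between $e_{i_{k+1}}$ and $e_i$ add up to at least $r^{k+1}+y$, so on pass $k$ we have, by (\ref{range}),
\begin{equation*}
|u_i|/W\leq y/(r^{k+1}+y)\leq1/(1+r)=r.
\end{equation*}
If $y<0$, then $|u_i|<r^{k+1}$ and $W\geq r^k$, so the same bound holds. Including the later passes, the sum in (\ref{squares}) is at most
\begin{equation*}
r^2+\sum_{j\geq1}r^{2j}=r^2+\frac{r^2}{1-r^2}=r^2+r=1.
\end{equation*}

\emph{The last block.} Apply the preceding construction to the sequence $u_n,\dots,u_0$ and run the walk backwards. This exchanges pickups with deliveries and keeps all loads.
\end{proof}

\begin{theorem}\label{forest}
Let $\alpha\leq-2$. Every optimal transport path whose edges have positive length is a forest.
\end{theorem}

\begin{proof}
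Suppose that such a path contains a cycle. List its edges as in (P3), and let $H$ be the shortest initial part that contains a cycle. Then $H$ is optimal and has exactly one cycle $C$.

Number the vertices of $C$ cyclically as $v_1,\dots,v_n$. Let $u_i$ be the weight of the edge $e_i=v_iv_{i+1}$, with a minus sign if it points from $v_{i+1}$ to $v_i$. Both signs occur, since $C$ is not a directed cycle. After reversing and shifting the numbering, and multiplying all masses by a constant, we may assume that $u_0=u_n=-1=\min u_i$ and $\max u_i\geq1$. The contribution of $C$ to the left side of (\ref{balance}) at $v_i$ is $s_i=u_i-u_{i-1}$.

Replace the edges of $C$ by the walk of Lemma \ref{walk}, weighted by its loads. The visit at which $v_i$ is served is the vertex $v_i$ itself, and every other visit is a new vertex at the same location. Equation (\ref{balance}) is preserved. Since $C$ was the only cycle of $H$, the new graph is a forest, and so it is a transport path.

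Each ratio $|u_i|/W$ in (\ref{squares}) is at most $1$, and $-\alpha\geq2$. Hence $\sum W^\alpha\leq|u_i|^\alpha$ on $e_i$, for $1\leq i<n$. The edge $e_n$ has positive length and is no longer used. So the cost has strictly decreased, a contradiction.
\end{proof}

\begin{remark}
Let $\alpha\leq-2$, and let $\ba$ and $\bb$ have $N$ atoms in total. The optimal path of Theorem \ref{existence} is then a forest with at most $N$ leaves, so at most $N-2$ of its vertices have degree three or more. For $-2<\alpha<0$, our existence proof gives no explicit bound on the number of edges.
\end{remark}

\section{Geodesics in the completion}

\subsection{Two measures without a midpoint}

In \cite{xia2}, an optimal path between general measures is a geodesic of $\mathcal P_\alpha$. We show that Theorem \ref{existence} does not extend to that setting.

Choose $\eta\in(0,1/4)$ so small that $\eta^\alpha\geq3$ and the decreasing function
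\begin{equation*}
g(W)=W^\alpha+(W-\eta)^\alpha
\end{equation*}
satisfies $g(1)<3$. Let $\Lambda$ be its Lipschitz constant on $[1/2,\infty)$. Choose $\kappa\in(0,1/2)$ with $\Lambda\kappa\leq1/2$ and $g(1-\kappa)<3$. Put $r_j=2^{-j}$, and choose numbers $\tau_1>\tau_2>\dots>0$ such that
\begin{equation}\label{tails}
\tau_j\leq\kappa r_j,\qquad\tau_j^\alpha r_j\geq1.
\end{equation}
Let $h=1-\tau_1$. On the first coordinate axis, define
\begin{equation*}
\ba_n=(h+\tau_{n+1})\delta_0+\sum_{j=1}^n(\tau_j-\tau_{j+1})\delta_{-r_j},\qquad\bb_n=\ba_n+\eta(\delta_1-\delta_0).
\end{equation*}
We pass from $\ba_n$ to $\ba_{n+1}$, or from $\bb_n$ to $\bb_{n+1}$, by a round trip of the atom at $0$ to $-r_{n+1}$. For any exponent $\beta<0$, this costs at most $2\cdot4^{-\beta}r_{n+1}$. So both sequences are $d_\beta$-admissible Cauchy sequences in the sense of \cite[Definition 3.1.1]{XV}. Their limits $\mu,\nu\in\mathcal P_\alpha(\R^m)$ therefore have transport dimension $0$.

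\begin{theorem}\label{nongeodesic}
For every $\alpha<0$ and $m\geq1$, the points $\mu$ and $\nu$ have no midpoint in $(\mathcal P_\alpha(\R^m),d_\alpha)$. In particular, this space is not geodesic.
\end{theorem}

\begin{proof}
Projection onto the first axis does not increase costs, so we may assume that $m=1$. A round trip from $0$ to $1$ shows that $d_\alpha(\ba_n,\bb_n)\leq D:=g(h)<3$.

Suppose that a Cauchy sequence $\{\bc_n\}$ represents a midpoint. By (P1), it converges weakly to a probability measure $\xi$. Choose paths $G^1_n$ from $\ba_n$ to $\bc_n$ and $G^2_n$ from $\bc_n$ to $\bb_n$, each of cost at most $D/2+o(1)$. Let $G_n$ be their concatenation.

\emph{Step 1: the shape of $G_n$.} The flux of $G_n$ on $(0,1)$ is $\eta$. Let $-R_n\leq0$ be the left end of the component of the union of its edges that contains $[0,1]$. By (P1) and (\ref{tails}), the weights in this component are at most
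\begin{equation*}
M_n:=h+\tau_{n+1}+\kappa R_n.
\end{equation*}
For almost every $x\in(0,1)$, either $\Theta_{G_n}(x)\geq3$, or exactly two edges cross $x$, one to the right with some weight $W$ and one to the left with weight $W-\eta$. In the second case $\Theta_{G_n}(x)=g(W)$. Thus $\Theta_{G_n}\geq g(M_n)$ on $(0,1)$. If $\ell_n\geq R_n$ is the length of $G_n$ in $(-\infty,0)$, we get
\begin{equation*}
D+o(1)\geq\ell_n+g(M_n)\geq D+\ell_n/2-\Lambda\tau_{n+1}.
\end{equation*}
Hence $\ell_n\to0$. So the distribution functions of $\bc_n$ and $\ba_n$ agree on $(-\infty,0)$ outside a set of measure $o(1)$, and $\xi=\mu$ on $(-\infty,0)$.

It also follows that $M_n\to h$ and that $\Theta_{G_n}\to D$ in measure on $(0,1)$. Therefore, outside a set of measure $o(1)$, each $x\in(0,1)$ is crossed by exactly two edges as above, with $W=h+o(1)$ uniformly. Call these points \emph{regular}.

\emph{Step 2: $\xi([0,1/4))=0$.} Suppose not. Since $\xi([0,\infty))=h$, we have $\limsup_n\bc_n([1/4,\infty))<h$. The flux of $G^1_n$ at $x\in(0,1)$ is $\bc_n((x,\infty))$. For large $n$ and regular $x>1/4$, it can be neither $W$ nor $-(W-\eta)$. So the two crossing edges both belong to $G^1_n$, and this flux is $\eta$, or both belong to $G^2_n$, and it is $0$.

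Each alternative occurs on a set of measure at most $1/2+o(1)$, by the bounds on the costs. Hence both occur in $(1/4,1)$, say at $x_1$ and $x_2$ respectively. Since $\bc_n((x,\infty))$ is nonincreasing, $x_1<x_2$. No edge of $G^2_n$ crosses $x_1$, so its edges to the right of $x_1$ have weight at most $\bc_n((x_1,\infty))=\eta$. This contradicts $W=h+o(1)$ at $x_2$.

\emph{Step 3: $\{\bc_n\}$ is not Cauchy.} Fix $k$ such that $d_\alpha(\bc_k,\bc_n)<1/8$ for all $n\geq k$, and choose paths $H_n$ from $\bc_k$ to $\bc_n$ of cost less than $1/8$. Let $m_0$ be the mass of the smallest atom of $\bc_k$, and fix $j$ with $\tau_j<m_0$.

By Step 1, there are atoms of $\bc_n$ that tend to $-r_j$. Let $J_n$ be the component containing such an atom in the union of the edges and vertices of $H_n$. It is a closed interval of length less than $1/8$. By (P1),
\begin{equation*}
\bc_n(J_n)=\bc_k(J_n)\geq m_0,\qquad\M(H_n)\geq\bc_n(J_n)^\alpha|J_n|.
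\end{equation*}
Along a subsequence, $J_n$ converges to a closed interval $J\subset(-\infty,1/4)$ containing $-r_j$, and
\begin{equation*}
\xi(J)\geq\limsup_n\bc_n(J_n)\geq m_0>\tau_j.
\end{equation*}
By Steps 1 and 2, the least $i$ with $-r_i\in J$ satisfies $i<j$ and $\xi(J)\leq\tau_i$. Also $|J|\geq r_i/2$. Now (\ref{tails}) gives
\begin{equation*}
\tfrac18\geq\liminf_n\M(H_n)\geq\tau_i^\alpha r_i/2\geq\tfrac12,
\end{equation*}
a contradiction.
\end{proof}

In this example, the light atoms of $\mu$ can be approximated in $d_\alpha$ only because a heavy atom sits at their accumulation point. A shortest curve to $\nu$ would have to take the heavy atom away and leave the light ones behind, and the resulting measure is not in $\mathcal P_\alpha$.

\end{document}
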